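\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eos}{\textsc{eos}}
\newcommand{\oh}[1]{\llbracket #1\rrbracket}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\str}{\boldsymbol{y}}
\newcommand{\mode}{\operatorname{mode}}

\title{On Simulating Probabilistic Two-stack Automata\\ with Recurrent Neural Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of a theorem about language models based on recurrent neural networks (RLMs).
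\citet{nowak23} showed that a rationally weighted RLM that may emit empty tokens can reproduce, path by path, any probabilistic two-stack automaton whose moves are determined by the tokens it emits.
Their proof imports a Turing machine simulation that takes several recurrent updates per move.
We construct the network directly, from one identity about stack encodings and one update equation, and use no earlier simulation result.
The network takes exactly one update per move, so the real-time version of the theorem follows at once.
\end{abstract}

\section{Introduction}

A \textbf{language model} (LM) assigns probabilities to strings.
To simulate a probabilistic machine, a neural LM must therefore both track the machine's memory and make each random choice with the right probability.
The main result of \citet[Thm.~3.2]{nowak23} is that a simple recurrent neural network (RNN) can do both: every $\Sigma$-deterministic probabilistic two-stack pushdown automaton (2PDA) is strongly equivalent to an RNN LM with empty tokens ($\eps$RLM).
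Here we ask: How little machinery does this theorem need?

\begin{figure}[t]
\[
\begin{array}{ccccc}
\Sigma\text{-deterministic }\Q\text{PTM}
& \overset{\text{\S\ref{sec:pda}}}{\subseteq}
& \Sigma\text{-deterministic 2PDA}
& \overset{\text{Thm.~\ref{thm:main}}}{\subseteq}
& \eps\text{RLM}\\[4pt]
\text{RD-}\Q\text{PTM}
& \overset{\text{\S\ref{sec:pda}}}{\subseteq}
& \text{RD-2PDA}
& \overset{\text{Cor.~\ref{cor:rt}}}{\subseteq}
& \text{RLM}
\end{array}
\]
\caption{The simulations proved in the main text. Each preserves paths, weights and yields. A $\Q$PTM is a Turing machine with rational transition probabilities, and RD stands for real-time deterministic.}
\label{fig:map}
\end{figure}

Existing constructions descend from \citet{ss92,ss95}, who store stacks in the digits of rational numbers and use saturation to select among candidate updates.
Their basic network splits a move into four stages.
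They then refine it into a real-time network for unweighted machines, which works with unrounded stack readings in base $10p^2$ for $p$ stacks; \citet{bates26} describes and implements both versions.
\citet{chung21} use three updates per move and six groups of neurons, including a stage counter and temporary copies of the tape.
\citet{nowak23} take that network as given and add a further sub-step and an output matrix.
There are also short arguments that allow a multilayer network inside the recurrence \citep{bhattamishra20,merrill26}.
To apply those to a simple RNN, one must still spread the layers over time and keep sampling synchronized with them.

Our proof has no stages.
Once a transition is fixed, the new stack encodings are affine in the old ones.
With one coordinate per stack symbol, a single neuron can test the new state and both new top symbols together.
An affine map followed by such a test is still one layer, so the network can make a move and read its result in the same update.
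We give each transition its own block of neurons and switch off the blocks of the transitions not taken.
This leaves no clock, temporary storage or case analysis of stack operations to verify.

The ingredients have earlier sources.
Digit encodings, selection by saturation and the use of unrounded readings are due to Siegelmann and Sontag.
Encodings with one coordinate per symbol appear in \citet{bhattamishra20} and \citet{yang24}.
Indexing neurons by state and symbol goes back to \citet{minsky54}, and \citet{svete24} keep a bounded stack in one of several blocks.
The output lookup is that of \citet{svete23} and \citet{nowak23}.
Our contribution is to combine them so that the whole proof, given in \S\ref{sec:upper}, takes about a page.
Figure~\ref{fig:map} summarizes what it yields.
App.~\ref{app:all}, which the main proof does not use, adapts the network to machines that are not $\Sigma$-deterministic.

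\section{Preliminaries}

We first fix the models.
Let $\Sigma$ be a finite non-empty alphabet and $\Sigma_\eps=\Sigma\cup\{\eps\}$.
We write $\oh{a}$ for the one-hot vector of $a$, and $\mathbf{x}[i]$ for the entry of $\mathbf{x}$ indexed by $i$.
All affine maps have rational coefficients.

\subsection{Recurrent Neural Language Models}

Let $f(x)=\min(1,\max(0,x))$ be the \textbf{saturated sigmoid}, applied entrywise.
Let sparsemax be the Euclidean projection onto the probability simplex \citep{martins16}; it leaves probability vectors unchanged.

\begin{definition}
An \textbf{$\eps$RLM} consists of rational matrices $\mathbf{U},\mathbf{V},\mathbf{E}$, rational vectors $\vh_0,\mathbf{b}$, and a rational embedding $\mathbf{r}$ of $\Sigma_\eps$.
At time $t=1,2,\dots$, it draws a token $y_t\in\Sigma_\eps\cup\{\eos\}$ from $\operatorname{sparsemax}(\mathbf{E}\vh_{t-1})$.
It stops if $y_t=\eos$, and otherwise sets
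\begin{equation}\label{eq:rnn}
\vh_t=f\bigl(\mathbf{U}\vh_{t-1}+\mathbf{V}\mathbf{r}(y_t)+\mathbf{b}\bigr).
\end{equation}
An \textbf{RLM} is the same model without the token $\eps$.
\end{definition}

The activation and projection are those of the formal theorem in \citet[App.~E]{nowak23}.
A \textbf{halting path} is a token sequence $y_1\cdots y_T\,\eos$ of positive probability.
Its \textbf{weight} is that probability, and its \textbf{yield} is $y_1\cdots y_T$ with the empty tokens deleted.

\subsection{Turing Machines}

A \textbf{rationally weighted probabilistic Turing machine} ($\Q$PTM) starts on a blank two-way infinite tape.
Its state and scanned symbol determine a rational distribution over finitely many moves.
Each move emits a token from $\Sigma_\eps$, changes the state, overwrites the scanned cell, and shifts the head by at most one cell.
The machine stops in its final state.

\subsection{Pushdown Automata}\label{sec:pda}

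Let $Q$ be a finite set of states and $\Gamma$ a finite stack alphabet containing a blank.
A \textbf{stack} is an infinite sequence $\alpha=\alpha_1\alpha_2\cdots$ over $\Gamma$, written top first, that is eventually blank.
A \textbf{configuration} $c=(q,\alpha,\beta)$ consists of a state and two stacks.
Its \textbf{mode} is the visible part, $\mode(c)=(q,\alpha_1,\beta_1)$.

\begin{definition}\label{def:pda}
A \textbf{2PDA} consists of a start configuration, a final state $q_\varphi$, and finitely many transitions
\[
\tau\colon\quad m_\tau=(q,a,b)\xrightarrow{\;y_\tau/w_\tau\;}(q',u,v),
\qquad y_\tau\in\Sigma_\eps,\quad w_\tau\in\Q_{>0},\quad u,v\in\Gamma^*.
\]
In mode $m_\tau$, the transition $\tau$ is taken with probability $w_\tau$.
It emits $y_\tau$, enters $q'$, and replaces the top symbols $a$ and $b$ by $u$ and $v$.
No transition leaves a mode with state $q_\varphi$, and the weights leaving any other mode sum to one.
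The 2PDA is \textbf{$\Sigma$-deterministic} if the pair $(m_\tau,y_\tau)$ determines $\tau$.
\end{definition}

Likewise, a $\Q$PTM is $\Sigma$-deterministic if its state, scanned symbol and emitted token determine its move.
For either machine, a \textbf{path} is a finite run from the start, and it is halting if it ends in the final state.
Its weight is the product of its transition weights, and its yield is the string it emits.

\paragraph{A note on the scope of the definition.}
Def.~\ref{def:pda} covers both kinds of machine studied by \citet{nowak23}.

Their 2PDA inspect only the first stack, and pop and push at most one symbol per stack.
Pad their stacks with a fresh blank, copy each transition for every $b$, and write back any top symbol that is not popped.
To account for stuck runs, add a non-final sink state that emits a fixed $y_0\in\Sigma$ forever.
A transition that would pop a symbol not on top keeps its token and weight but enters the sink.
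A non-final mode without transitions enters the sink with token $y_0$ and weight one.

For a $\Q$PTM, keep the scanned cell and the cells to its right on the first stack, and the cells to its left on the second, as in \citet{hopcroft01}.
A move that writes $a'$ becomes, for each $b$, a transition with $(u,v)$ equal to $(a',b)$, $(\eps,a'b)$ or $(ba',\eps)$, according as the head stays, moves right or moves left.

Both translations preserve halting paths with their weights and yields, $\Sigma$-determinism, and the absence of $\eps$-transitions.

\begin{definition}
Two models are \textbf{strongly equivalent} if some bijection between their halting paths preserves weights and yields.
They are \textbf{weakly equivalent} if they output each string with the same probability.
\end{definition}

\section{An Upper Bound}\label{sec:upper}

This section treats $\eps$RLMs, whose power is an upper bound on that of ordinary RLMs.
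We encode configurations (\S\ref{sec:code}), carry out one fixed transition in one layer (\S\ref{sec:one}), and then let the sampled token select the transition (\S\ref{sec:all}).

\subsection{Encoding Configurations}\label{sec:code}

Encode a stack $\alpha$ by
\[
\eta(\alpha)=\sum_{i\ge1}5^{-i}\oh{\alpha_i}\in[0,\tfrac14]^{\Gamma}.
\]
This vector is rational because $\alpha$ is eventually blank, and it satisfies
\begin{equation}\label{eq:stack}
5\,\eta(a\alpha)=\oh{a}+\eta(\alpha).
\end{equation}
Encode a configuration $c=(q,\alpha,\beta)$ by
\[
\phi(c)=\bigl(\eta(\alpha),\ \eta(\beta),\ \oh{\mode(c)}\bigr)\in[0,1]^d,
\qquad d=2|\Gamma|+|Q||\Gamma|^2.
\]
The entries of the third part are indexed by modes.

\subsection{Simulating One Transition}\label{sec:one}

\begin{lemma}\label{lem:step}
For every transition $\tau$, there is an affine map $A_\tau\colon\Q^d\to\Q^d$ such that $\phi(c')=f(A_\tau(\phi(c)))$ whenever $\tau$ takes $c$ to $c'$.
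\end{lemma}

\begin{proof}
Write $c'=(q',\alpha',\beta')$.
By Eq.~\eqref{eq:stack}, popping or pushing a known symbol is an affine operation on $\eta$.
Since $\tau$ specifies every symbol popped and pushed, $\eta(\alpha')$ and $\eta(\beta')$ are affine functions of $\phi(c)$ whose coefficients depend only on $\tau$.
Take these as the first two parts of $A_\tau$.
Their values lie in $[0,\frac14]$, so $f$ does not change them.

As the entry of $A_\tau$ for a mode $(\hat q,\hat a,\hat b)$, take $2z-5$, where
\[
z=\oh{q'}[\hat q]+5\,\eta(\alpha')[\hat a]+5\,\eta(\beta')[\hat b].
\]
This is also affine in $\phi(c)$, since $\tau$ fixes $q'$.
By Eq.~\eqref{eq:stack}, $z$ is the number of positions in which $(\hat q,\hat a,\hat b)$ agrees with $\mode(c')$, plus two terms in $[0,\frac14]$.
If all three positions agree, then $z\ge3$ and $f(2z-5)=1$.
Otherwise $z\le\frac52$ and $f(2z-5)=0$.
\end{proof}

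\subsection{Simulating 2PDA}\label{sec:all}

\begin{theorem}[\citealp{nowak23}, Thm.~3.2]\label{thm:main}
Every $\Sigma$-deterministic 2PDA, and hence every $\Sigma$-deterministic $\Q$PTM, is strongly equivalent to an $\eps$RLM.
\end{theorem}

\begin{proof}
The hidden state $\vh$ has one block $\vh^\tau\in\Q^d$ for each transition $\tau$; adding an unreachable sink if necessary, we may assume there is at least one.
Write $\vs=\sum_\tau\vh^\tau$.
Say that $\vh$ \emph{holds} $c$ if one block equals $\phi(c)$ and all others are zero, in which case $\vs=\phi(c)$.
Let $\vh_0$ hold the start configuration, in any block.

\emph{The update.}
Choose an integer $M\ge0$ that bounds every entry of every $A_\tau$ on $[0,1]^d$.
With $\mathbf{1}$ the all-ones vector, set
\begin{equation}\label{eq:update}
\vh_t^\tau=f\Bigl(A_\tau(\vs_{t-1})-M\bigl(2-\vs_{t-1}[m_\tau]-\oh{y_t}[y_\tau]\bigr)\mathbf{1}\Bigr).
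\end{equation}
The argument of $f$ is affine in $(\vh_{t-1},\oh{y_t})$, so this is an instance of Eq.~\eqref{eq:rnn} with $\mathbf{r}(y)=\oh{y}$.

Suppose that $\vh_{t-1}$ holds $c$ and that a transition emitting $y_t$ takes $c$ to $c'$.
For that transition, the factor multiplying $M$ is $0$, so its block becomes $\phi(c')$ by Lemma~\ref{lem:step}.
By $\Sigma$-determinism, every other transition has a different mode or a different token.
Its factor is then $1$ or $2$, and its block becomes zero.
Thus $\vh_t$ holds $c'$.

\emph{The output.}
For a mode $m$, let $\mathbf{p}_m=\oh{\eos}$ if its state is $q_\varphi$, and let $\mathbf{p}_m=\sum_{\tau:\,m_\tau=m}w_\tau\oh{y_\tau}$ otherwise.
Define the rational matrix $\mathbf{E}$ by
\begin{equation}\label{eq:output}
\mathbf{E}\vh=\sum_m\vs[m]\,\mathbf{p}_m.
\end{equation}
If $\vh$ holds $c$, then $\mathbf{E}\vh$ is the probability vector $\mathbf{p}_{\mode(c)}$, which sparsemax leaves unchanged.

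\emph{The bijection.}
We have shown that, while the network holds a non-final configuration, its possible next tokens correspond one-to-one to the available transitions, have the same probabilities, and lead to the same configurations.
By induction on $t$, the map $\tau_1\cdots\tau_t\mapsto y_{\tau_1}\cdots y_{\tau_t}$ is therefore a weight-preserving bijection from the paths of length $t$ to the sequences in $\Sigma_\eps^t$ that the network emits with positive probability, and $\vh_t$ holds the last configuration of the path.
The next token is $\eos$ with probability one if the path is halting, and with probability zero otherwise.
Appending $\eos$ thus gives a bijection between halting paths that preserves weights and yields.
\end{proof}

\section{A Lower Bound}

We now turn to RLMs, which must emit a symbol at every update.
A 2PDA or $\Q$PTM is \textbf{real-time deterministic} (RD) if it is $\Sigma$-deterministic and has no $\eps$-transitions.
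A simulation with sub-steps would need further work here, as it would have no token to emit during them.
Eq.~\eqref{eq:update} makes one update per transition, so it applies as it stands.

\begin{corollary}[\citealp{nowak23}, \S4]\label{cor:rt}
Every RD-2PDA, and hence every RD-$\Q$PTM, is strongly equivalent to an RLM.
\end{corollary}

\begin{proof}
No $\mathbf{p}_m$ puts mass on $\eps$, so that token can be deleted from the network of Thm.~\ref{thm:main}.
\end{proof}

\section{Open Questions}

Our network has $2|\Gamma|+|Q||\Gamma|^2$ neurons per transition, and we have not tried to reduce this number.
How many neurons does a simulation with one update per transition require?
We also do not settle the question of \citet{nowak23} about the exact power of real-time RLMs, since Cor.~\ref{cor:rt} gives only an inclusion.

\section{Discussion and Conclusion}

The proof uses Eq.~\eqref{eq:stack} twice: it makes stack operations affine, and it exposes the top symbol with an error of at most $\frac14$.
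That error is small enough for one neuron to recognize an entire mode.
The hidden state can then carry the current mode at all times, and both selecting a transition and looking up its probability take a single formula.
Because the network and the automaton advance together, the bijection between their paths just reads off the emitted tokens.

\section*{Limitations}

Like the original theorem, ours needs exact rational arithmetic of unbounded precision, and it says nothing about what training will find.
Our network is wider than that of \citet{chung21}; the saving is in the argument and in the number of updates.

\appendix

\section{Every $\Q$PTM Has a Weakly Equivalent $\eps$RLM}\label{app:all}

\citet[\S5]{nowak23} ask whether a single empty token suffices for weak equivalence with arbitrary $\Q$PTMs.
\citet{nowak24} simulate such machines by enlarging the token alphabet.
We show that changing the output matrix of our network is enough.
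The argument uses the standard device of allocating probability according to approximations from below \citep[cf.][]{icard20}.

\begin{proposition}
Every $\Q$PTM is weakly equivalent to an $\eps$RLM, and conversely.
\end{proposition}

\begin{proof}
For the converse, the next-token probabilities of an $\eps$RLM are rationals computable from the preceding tokens.
A Turing machine can sample them exactly by rejection sampling from fair coins.

For the forward direction, let $\mu(\str)$ be the probability that the given $\Q$PTM outputs $\str$, and let $\mu_n(\str)$ be the probability that it halts with this output within $n$ moves.
The numbers $\mu_n(\str)$ are computable rationals that increase to $\mu(\str)$.

\emph{Coins with adjustable bias.}
Extend $\Sigma$-deterministic 2PDA by a marker $\#\in\Gamma$ and a \emph{coin state} $q_y$ for each $y\in\Sigma\cup\{\eos\}$.
The automaton enters $q_y$ only when its first stack contains exactly one marker, say in position $k$.
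It then emits $y$ with probability $5^{-k}$ (success) and $\eps$ otherwise (failure).
It follows the transition bearing the emitted token, or stops if that token is $\eos$.

Eq.~\eqref{eq:update} does not involve the weights, so it still tracks the configuration, in the block of the most recent transition.
On each block whose transition enters $q_y$, redefine $\mathbf{E}$ to be the linear map
\[
\mathbf{x}\mapsto\mathbf{x}[\#]\,\oh{y}+\Bigl(\sum_m\mathbf{x}[m]-\mathbf{x}[\#]\Bigr)\oh{\eps},
\]
where $\mathbf{x}[\#]$ is the marker entry of the first stack.
When this block is the non-zero one, $\mathbf{x}[\#]=5^{-k}$ and $\sum_m\mathbf{x}[m]=1$, which gives the required distribution.
Start in an ordinary state, and place the start configuration in a block whose transition enters an ordinary state.
An $\eps$RLM then simulates the extended automaton.

\emph{The sampler.}
The two stacks act as a Turing tape, so the automaton can run any algorithm using $\eps$-transitions of weight one.
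In particular, it can compute $k$, place the marker, toss a coin and erase the marker.
Let $\str_1,\str_2,\dots$ be a computable list in which every string occurs infinitely often.
The automaton keeps a finitely supported table $\nu\colon\Sigma^*\to\Q$, initially zero.
In round $n=1,2,\dots$, it computes
\[
S_n=1-\sum_{\str}\nu(\str),\qquad g_n=\mu_n(\str_n)-\nu(\str_n).
\]
If $g_n=0$, it goes to the next round.
Otherwise it finds the least $k\ge1$ with $5^{-k}S_n\le g_n$ and tosses the coin of bias $5^{-k}$ for the first token of $\str_n\,\eos$.
On success, it emits whatever remains of $\str_n$ and halts.
On failure, it adds $5^{-k}S_n$ to $\nu(\str_n)$ and goes to the next round.

\emph{Correctness.}
Only one run reaches round $n$, namely the one in which all earlier tosses fail.
Let $\nu_n$ be its table at the start of that round.
By induction on $n$, the probability of reaching round $n$ is $S_n$, the probability of outputting $\str$ in an earlier round is $\nu_n(\str)$, and $\nu_n\le\mu_n$ pointwise.
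In particular, $g_n\ge0$.

The increment in round $n$ is at least $g_n/5$.
For $k>1$, this follows from the minimality of $k$.
For $k=1$, it follows from
\[
g_n\le\sum_{\str}\bigl(\mu(\str)-\nu_n(\str)\bigr)\le S_n.
\]
The increments sum to at most one, so $g_n\to0$.
Taking the limit along the rounds with $\str_n=\str$ gives $\lim_n\nu_n(\str)=\mu(\str)$.
The left-hand side is the probability that the sampler outputs $\str$.
\end{proof}

\end{document}
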